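\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Lap}{Lap}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Disc}{Disc}
\title{Optimal Private Multicolor Discrepancy in Polynomial Time\\
and Consensus Division of Indivisible Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
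\begin{document}
\maketitle

\begin{abstract}
We consider multicolor discrepancy and consensus fair division under pure
entry-level differential privacy. For $n$ agents, $m$ goods and a fixed privacy
parameter, \citet{Dup26} proved the bound $O(\sqrt n+\log^3m)$ for both problems,
using an exponential-time algorithm. We give a polynomial-time private algorithm
that splits the goods into $k$ bundles with discrepancy
$O(\sqrt n+\log(k/\beta))$, with probability $1-\beta$. This bound does not depend
on the number of goods, and we show that it is optimal.

For arbitrary nonnegative additive utilities, we obtain consensus envy-freeness up
to $O(\sqrt n+\log(k/\beta)+\log\log m)$ goods, also in polynomial time. With
$k=n$ and $\beta=n^{-O(1)}$, this matches the nonprivate worst-case optimum
$\Theta(\sqrt n)$ for up to $\exp(\exp(\sqrt n))$ goods.
\end{abstract}

\section{Introduction}
A division of indivisible goods is especially easy to accept when everyone
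considers the bundles nearly equal, since it then hardly matters who receives which
bundle. \emph{Consensus envy-freeness up to $c$ goods} (consensus EF$c$) makes this
precise: whenever an agent prefers one bundle to another, deleting at most $c$ goods
from the preferred bundle removes the preference. For $n$ agents with additive
utilities, the best possible guarantee is $c=\Theta(\sqrt n)$ \citep{MS22,MM26}.
Both bounds come from \emph{multicolor discrepancy}, the problem of splitting the
columns of $V\in[0,1]^{n\times m}$ into $k$ classes with nearly equal sums in each
row.

A published division can reveal the preferences from which it was computed.
\citet{MS25} therefore asked for divisions that are differentially private
\citep{DMNS06} at the \emph{entry level}, where the protected datum is one agent's
value for one good. \citet[Theorems~2 and~11]{Dup26} showed that an $\eps$-private
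algorithm can achieve
\begin{equation}\label{eq:old}
 O\!\left(\sqrt n+\frac{\log^2m}{\eps}\log\frac{nkm}{\beta}\right)
\end{equation}
with probability $1-\beta$, both as a discrepancy bound and as a consensus deletion
bound. The algorithm takes time $m^{O(n)}\operatorname{poly}(n,k)$. To our knowledge,
\eqref{eq:old} is the best earlier bound for either problem. Without privacy,
neither the dependence on $m$ nor the exponential running time is needed. We ask
whether privacy requires them.

\paragraph{Multicolor discrepancy.}
For discrepancy, it requires neither. Theorem~\ref{thm:main} gives a pure
$\eps$-private algorithm with polynomial expected running time and discrepancy
\begin{equation}\label{eq:new}
 O\!\left(\sqrt n+\frac1\eps\Bigl(\log^{10}\frac{2n}\eps+\log\frac k\beta\Bigr)\right).
\end{equation}
In particular, at any fixed $\eps$, Spencer's bound $O(\sqrt n)$ can be attained
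privately and efficiently for any number of columns.

\paragraph{Consensus fairness.}
We give a black-box reduction from private consensus fairness to private
discrepancy. It achieves consensus EF$c$ in polynomial time, with $c$ equal to
\eqref{eq:new} plus $O(\eps^{-1}\log\log m)$ (Theorem~\ref{thm:fair}). The
dependence on the number of goods thus drops from $\log^3m$ to $\log\log m$.

\paragraph{Optimality.}
Both problems have a lower bound of $\Omega(\eps^{-1}\log(nk/\beta))$
(Theorem~\ref{thm:lower}). Together with the nonprivate lower bound, this shows that
\eqref{eq:new} is optimal for every fixed $\eps$, and also for all
$\eps\ge n^{-0.49}$ (Corollary~\ref{cor:optimal}). Two gaps remain. We do not know
whether the $\log\log m$ term is necessary for fairness. Also, the $\log^{10}$ term
matters when $\eps$ is roughly $n^{-1/2}$ or smaller. In that range,
\eqref{eq:old} can be the smaller bound if $\log^3m<\log^{10}(2n/\eps)$.

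\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & Discrepancy & Consensus EF$c$ & Expected time\\
\midrule
\citet{Dup26} & $O(\sqrt n+\log^3m)$ & $O(\sqrt n+\log^3m)$ & $m^{O(n)}$\\
Theorems~\ref{thm:main} and~\ref{thm:fair} & $O(\sqrt n)$ & $O(\sqrt n+\log\log m)$ & polynomial\\
Nonprivate lower bound & $\Omega(\sqrt n)$ & $\Omega(\sqrt n)$ & \\
\bottomrule
\end{tabular}
\caption{Bounds for fixed $\eps$, $k=n$ bundles and $\beta=n^{-O(1)}$. The lower
bounds are due to \citet{MM26} and hold for sufficiently many goods.}
\end{table}

\subsection{Technical overview}

\paragraph{A private walk with Spencer's bound.}
We round a fractional vector by a random walk. Each step proposes an independent
move for every active good and corrects the proposal by ridge regression, in which
row $i$ has a tolerance $w_i$ called its \emph{width}. Noise in the regression makes
the step private. The variance added to row $i$ can be charged to a diagonal entry of
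an inverse matrix. This charge telescopes to $O(w_i^2)$, even when other rows reduce
their widths in the meantime. Whenever a row has drifted by a large multiple of its
width, we halve that width. Few rows are halved many times, and each row's drifts
form a geometric series of sum $O(\sqrt n)$.

\paragraph{Removing the dependence on $m$.}
If all goods moved together, the walk would need about $\log m$ rounds, and each
round would spend privacy and add noise. We instead divide the goods at random into
levels of rapidly decreasing size. The levels move one at a time, assisted by the
next level, so each good is active for only $\operatorname{polylog}(n/\eps)$ steps.
The walk is needed only at scales where the Gram matrix of the remaining columns has
an eigenvalue of moderate size. There are $O(n)$ such scales, and biased coin flips
with geometrically decaying privacy costs cover the gaps between them. Finally, we
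withdraw old noise along a binary tree. Each withdrawal uses the widths from
\emph{before} that noise was drawn, which makes the remainder a martingale.

\paragraph{From discrepancy to consensus fairness.}
An agent's utilities must be measured in a unit that depends on her most valuable
goods. There are infinitely many possible units, which obstructs selecting one under
pure privacy. We select only its logarithm modulo $\lceil\log_2m\rceil$, together
with the number of relevant goods up to a factor of two. These $O(\log^2m)$ options
suffice to define a row that is accurate and changes in $O(1)$ entries when a utility
changes.

\paragraph{The lower bound.}
A balanced instance can be made unbalanced by changing $2c+1$ entries, in any of $nk$
places. Double counting then bounds the failure probability from below.

\subsection{Related work}
The closest work is that of \citet{Dup26}, whose algorithm samples partial colorings
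by a private version of the entropy method of \citet{Spe85}. We use his model and his
privacy budgets for the recursion of \citet{DS03}. He also proved an
$\Omega(\eps^{-1}\log(n/\beta))$ lower bound for ordinary envy-freeness, which implies
the case $k=n$ of Theorem~\ref{thm:lower} up to constants. Like his fairness
algorithm, ours starts from the separation of large and small goods in \citet{MS22}.

Efficient nonprivate algorithms for Spencer's theorem are due to \citet{Ban10} and
\citet{LM12}. Tightening the constraints on rows that have drifted is an idea from
\citet{Ban10}. Our regression step and its telescoping variance are modeled on the
Gram--Schmidt walk \citep{BDGL18} and its ridge form \citep{HSSZ24}. Biasing a coin
against the current error appears in \citet{ALS21}, and the proof of
Lemma~\ref{lem:schedule}(c) follows \citet{CLMMPS15}. On the privacy side, we use
objective perturbation \citep{CMS11}, binary-tree noise \citep{DNPR10,CSS11}, and
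selection among private candidates \citep{LT19}.

\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$ and $(z)_+=\max\{z,0\}$, and $\clip(z)$ is the point of
$[-1,1]$ nearest to $z$. Universal constants are denoted by $C$. For a vector $z$,
$|z|$ is its Euclidean norm and $|z|_M=(z^\top Mz)^{1/2}$. For matrices, $\|\cdot\|$
is the operator norm and $\preceq$ is the semidefinite order. Column $g$ of $V$ is
$V_g$, and
\[
 G(U)=\sum_{g\in U}V_gV_g^\top\qquad(U\subseteq[m]).
\]

\subsection{Fairness and discrepancy}
A matrix $V\in\R_{\ge0}^{n\times m}$ defines utilities $v_i(B)=\sum_{g\in B}V_{ig}$.
An allocation $A=(A_1,\dots,A_k)$ partitions $[m]$ into possibly empty bundles. It is
\emph{consensus EF$c$} if, for all $i,j,j'$, some $R\subseteq A_{j'}$ with $|R|\le c$
satisfies $v_i(A_j)\ge v_i(A_{j'}\setminus R)$. For $V\in[0,1]^{n\times m}$, set
\[
 \Disc_k(V,A)=\max_{i,j,j'}\bigl(v_i(A_j)-v_i(A_{j'})\bigr).
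\]

\subsection{Differential privacy}
An algorithm is \emph{$\eps$-DP} if replacing one entry of its input, within the input
domain, changes the probability of each output event by a factor of at most $e^\eps$.
As in \citet{Dup26}, the running time is not part of the output.

We use the following facts from \citet{DR14}. Postprocessing preserves privacy, and
privacy costs add under adaptive composition. Changing $l$ entries costs at most
$l\eps$. Adding independent $\Lap(\lambda)$ noise, of density
$e^{-|z|/\lambda}/(2\lambda)$, to a query of $\ell_1$ sensitivity $a$ costs
$a/\lambda$. Finally, if each of a family of weights changes by a factor of at most
$e^a$, then sampling in proportion to them costs $2a$ (the exponential mechanism).

\begin{lemma}[Laplace sums]\label{lem:laplace}
Suppose that, conditionally on the past, $X_j$ has law $\Lap(\lambda_j)$ or
$\clip(\Lap(\lambda_j))$, and the coefficient $c_j$ is determined. If
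$\sum_jc_j^2\lambda_j^2\le\sigma^2$ always, then
$\Prob[|\sum_jc_jX_j|>z\sigma]\le4e^{-z/2}$.
\end{lemma}
\begin{proof}
For $|y|\lambda_j\le1/2$, the conditional mean of $e^{yX_j}$ is at most
$(1-y^2\lambda_j^2)^{-1}\le e^{2y^2\lambda_j^2}$; clipping only decreases it, by
symmetry. Hence $\E\exp(\pm\sum_jc_jX_j/(2\sigma))\le e^{1/2}$. Apply Markov's
inequality.
\end{proof}

\section{Private multicolor discrepancy}\label{sec:disc}
In this section and the next, $n\ge1$, $2\le k<m$, $0<\eps\le1$ and $0<\beta<1/2$ are
public. Running times refer to the model of Appendix~\ref{app:time}.

\begin{theorem}[Private multicolor discrepancy]\label{thm:main}
There is an $\eps$-DP algorithm that, given $V\in[0,1]^{n\times m}$, returns an
allocation $A$ such that, with probability at least $1-\beta$,
\[
 \Disc_k(V,A)\le C\left(\sqrt n+\frac1\eps\Bigl(\log^{10}\frac{2n}\eps+\log\frac k\beta\Bigr)\right).
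\]
Its expected running time is polynomial in $n$, $m$ and $\log(2/\eps)$.
\end{theorem}

Most of the work goes into rounding one fractional vector with constant success
probability. We use the parameters
\begin{gather*}
 N=\lceil C_0n/\eps\rceil,\quad L=\lceil\log N\rceil,\quad Q=N^{10},\quad
 \kappa=2/Q,\quad S=6n+1,\\
 \gamma=\frac1{C_1L},\quad K=C_2L^3,\quad T=SK,\quad \tau=\frac{C_3L^4}\eps,\quad
 W=C_4\Bigl(\sqrt n+\frac{L^{10}}\eps\Bigr),\quad \omega=\frac WL.
\end{gather*}
The constants are even integers, chosen sufficiently large in the order
$C_1,C_2,C_3,C_4,C_0$. Until Section~\ref{sec:multi}, $C$ does not depend on them. The
choice of $C_0$ makes $N$ large and ensures $S\le N$, $T\le N^2$ and $1+\log_2T\le4L$.
None of these parameters depends on $m$.

\begin{proposition}[Private fractional rounding]\label{prop:round}
For every public $x^0\in[1/3,2/3]^m$, there is an $\eps$-DP algorithm that returns
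$y\in\{0,1\}^m$ with $\|V(y-x^0)\|_\infty\le109W$ with probability at least $1/2$.
\end{proposition}

We first describe a single step, the division into levels, and the procedure that
makes a level integral. Section~\ref{sec:round} assembles them.

\subsection{A private balancing step}
A step is specified by \emph{gains} $d\in[0,1]^m$, with support $U$, and \emph{widths}
$w\in[\omega,W]^n$ satisfying $\sum_iw_i^{-2}\le1$. Given $\zeta\in\R^U$ and
$h\in\R^n$, it returns the solution $(a,r)\in\R^U\times\R^n$ of
\begin{equation}\label{eq:step}
 a_g=\zeta_g-V_g\cdot u,\qquad
 r=h+\sum_{g\in U}d_g\clip(a_g)V_g,\qquad
 u_i=\frac{\clip(r_i/w_i)}{w_i}.
\end{equation}
Good $g$ will move by $d_g\clip(a_g)$. Thus $\zeta$ is a proposed move, $u$ is a
correction, and $r$ reports the change in the row sums, masked by $h$.

\begin{lemma}[Stability of a step]\label{lem:step}
The map $(\zeta,h)\mapsto(a,r)$ is an odd, continuous, piecewise affine bijection.
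\begin{enumerate}
\item[(i)] At a fixed $(a,r)$, the Jacobian determinant $\mathcal J_V(a,r)$ of its
inverse changes by a factor of at most $e^{1/\omega}$ when one entry of $V$ changes.
\item[(ii)] With the other inputs fixed, $a_g$ increases in $\zeta_g$ with slope at
least $1/2$, and $r_i$ increases in $h_i$ with slope at least $1/(1+m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi$ be a convex function with $\psi'=\clip$, and put
\begin{equation}\label{eq:objective}
 f(u)=\frac12\sum_iw_i^2u_i^2-h\cdot u+\sum_{g\in U}d_g\psi(\zeta_g-V_g\cdot u).
\end{equation}
If $a$ and $r$ are defined from $u$ by the first two equations in \eqref{eq:step}, then
$\partial_if(u)=w_i^2u_i-r_i$. The third equation therefore says exactly that $u$
minimizes $f$ on the box $|u_i|\le1/w_i$. By strict convexity, \eqref{eq:step} has a
unique solution. Conversely, $(a,r)$ determines $u$, and then $(\zeta,h)$, by explicit
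formulas that are odd, continuous and piecewise affine.

Let $D$ and $\Omega$ be diagonal, with entries $d_g\one_{\{|a_g|<1\}}$ and
$w_i^{-2}\one_{\{|r_i|<w_i\}}$. Let $V_U$ consist of the columns in $U$, and put
$X=\Omega^{1/2}V_UD^{1/2}$. Then
\[
 \mathcal J_V(a,r)=\det\begin{pmatrix}I&V_U^\top\Omega\\-V_UD&I\end{pmatrix}
 =\det(I+XX^\top)>0.
\]
So each of the finitely many pieces is invertible, and the forward map is continuous
and piecewise affine too.

The derivative of $\log\mathcal J_V$ in $X_{ig}$ is $2((I+XX^\top)^{-1}X)_{ig}$. It has
absolute value at most one, because $\|(I+XX^\top)^{-1}X\|\le1/2$. Changing $V_{ig}$
changes only $X_{ig}$, by at most $1/\omega$. This proves (i).

By Cramer's rule, each slope in (ii) equals $\det(I+X'X'^\top)/\det(I+XX^\top)$, where
$X'$ is $X$ with column $g$, or row $i$, deleted. If $z$ is the deleted vector, the
matrix determinant lemma bounds this ratio below by $1/(1+|z|^2)$. Columns of $X$ have
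squared norm at most $\sum_iw_i^{-2}\le1$, and rows have squared norm at most $m$.
\end{proof}

When $m$ is huge, clipping will occur for many goods. The next lemma shows that the
step is nevertheless almost linear, without a union bound over goods. Write
\[
 M=\diag(w_i^2)+\sum_gd_gV_gV_g^\top .
\]

\begin{lemma}[Linearization]\label{lem:linear}
Let $\zeta$ have independent $\Lap(\gamma)$ coordinates. Independently, let $\eta$ be
a sum of at most $4L$ independent vectors with independent $\Lap(\tau)$ coordinates.
Put $u^0=M^{-1}(\eta+\sum_gd_g\clip(\zeta_g)V_g)$. With probability at least
$1-N^{-3}$, for every $\Delta$ with $|\Delta|_{M^{-1}}^2\le2/Q$, the step with
$h=\eta+\Delta$ satisfies
\[
 |r_i|\le w_i\quad\text{and}\quad|r_i-w_i^2u^0_i|\le w_iN^{-4}\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Fix $c$ with $|c|_{M^{-1}}\le1$. Then $\sum_gd_g^2(V_g^\top M^{-1}c)^2\le1$ and
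$|M^{-1}c|\le1/\omega$. Since $\gamma^2+4L\tau^2/\omega^2\le4\gamma^2$,
Lemma~\ref{lem:laplace} gives
\[
 \Prob[|c\cdot u^0|>1/3]\le4e^{-1/(12\gamma)}\le N^{-20}.
\]
This applies to $c=w_ie_i$, to $c=M^{1/2}e_i$, and, because $\sum_iw_i^{-2}\le1$, to
$c=V_g$. Call $g$ \emph{bad} if $|\zeta_g|>1/3$ or $|V_g\cdot u^0|>1/3$, and let
$B=\sum_{g\text{ bad}}d_gV_gV_g^\top$. Each good is bad with probability at most
$2N^{-20}$, so $\E\tr(M^{-1}B)\le2nN^{-20}$. Thus, with probability at least $1-N^{-3}$,
\[
 B\preceq N^{-10}M,\qquad |u^0|_M\le\sqrt n,\qquad w_i|u^0_i|\le1/3\quad\text{for all }i.
\]
Assume these inequalities. The definition of $u^0$ gives
\[
 \nabla f(u^0)=-\Delta-\sum_gd_g\alpha_gV_g,\qquad
 \alpha_g=V_g\cdot u^0+\clip(\zeta_g-V_g\cdot u^0)-\clip(\zeta_g).
\]
Here $|\alpha_g|\le|V_g\cdot u^0|$, and $\alpha_g=0$ unless $g$ is bad. For
$|z|_M\le1$, Cauchy--Schwarz gives
$|\sum_gd_g\alpha_gV_g\cdot z|\le|u^0|_B|z|_B\le N^{-10}\sqrt n$. Hence
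$|\nabla f(u^0)|_{M^{-1}}\le2N^{-5}$.

The ellipsoid $|u-u^0|_M\le1/3$ lies in the interior of the box. On it, the terms of
\eqref{eq:objective} for goods that are not bad are quadratic, and the other terms are
convex. Since $M-B\succeq M/2$, on this ellipsoid
\[
 f(u)\ge f(u^0)-2N^{-5}|u-u^0|_M+\tfrac14|u-u^0|_M^2 .
\]
The right side exceeds $f(u^0)$ when $|u-u^0|_M=N^{-4}$. By convexity, the minimizer
$u$ satisfies $|u-u^0|_M\le N^{-4}$. It is interior, so $r_i=w_i^2u_i$, and both claims
follow.
\end{proof}

\subsection{Scheduling the goods}\label{sec:schedule}
We construct pools $[m]=P_1\supseteq\dots\supseteq P_{S+1}$. Write $H_s=G(P_s)$ and
$\pi_j=2^{-j}Q^{-10}$. For $s=1,\dots,S$, do the following.
\begin{enumerate}
\item Release a symmetric matrix $\widehat H_s$, obtained by adding independent
$\Lap(4nS/\eps)$ noise to the entries of $H_s$ on and above the diagonal.
\item Let $\Lambda_s$ be the least eigenvalue of $\widehat H_s$ exceeding $Q^2$. Set
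\[
 \rho_s=\min\{Q^{-2},Q^5/\Lambda_s\},\qquad J_s=\min\{j\ge0:\pi_j\le\rho_sQ^{-4}\}.
\]
If there is no such eigenvalue, set $\rho_s=J_s=0$.
\item Independently put each good of $P_s$ in one of the following sets: in $P_{s+1}$
with probability $\rho_s$; in the \emph{reserve} $U_{s,j}$ with probability $\pi_j$,
for $1\le j\le J_s$; and otherwise in the set $U_{s,0}$ of \emph{workers}.
\end{enumerate}
\emph{Level $s$} is $U_s=P_s\setminus P_{s+1}$. We call the outcome of this process the
\emph{schedule}. An entry of $V$ affects at most $n$ of the perturbed entries of each
$H_s$, by at most one each. The schedule is therefore $(\eps/4)$-DP.

If $J_s\ge1$, then $\rho_s=Q^5/\Lambda_s$, and the minimality of $J_s$ gives
\begin{equation}\label{eq:geometric}
 \pi_j\Lambda_s\ge2^{J_s-j-1}Q\qquad(1\le j\le J_s).
\end{equation}
Let $\Pi_s$ be the orthogonal projection onto the eigenvectors of $\widehat H_s$ with
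eigenvalues exceeding $Q^2$. Let $F_s$ equal $\widehat H_s^{-1/2}$ on this subspace and
zero on its complement. Define
\[
 B_{s,j}=\pi_j^{-1}F_sG(U_{s,j})F_s,\qquad
 \phi_{s,j}=\bigl(\tr((I-\Pi_s)G(U_{s,j}))\bigr)^{1/2}.
\]

\begin{lemma}[Good schedules]\label{lem:schedule}
With probability at least $1-1/N$, we have $P_{S+1}=\varnothing$ and, for all $s\le S$:
\begin{enumerate}
\item[(a)] $\|\widehat H_s-H_s\|\le Q$;
\item[(b)] $H_{s+1}\preceq Q\rho_sH_s$;
\item[(c)] $\rho_sH_s\preceq Q(nI+H_{s+1})$;
\item[(d)] $\|B_{s,j}-\Pi_s\|\le1/4$ for $1\le j\le J_s$;
\item[(e)] $\sum_{j=1}^{J_s}\phi_{s,j}\le Q^{-3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that, for each $s$, (a)--(e) hold except with probability $CN^3/Q$. The noise
in $\widehat H_s$ has expected Frobenius norm at most $N^3$, which handles (a). Now
condition on $P_s$ and on an $\widehat H_s$ satisfying (a). If $\rho_s=0$, then
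(b)--(e) are trivial, so assume $\rho_s>0$.

The range of $H_{s+1}$ lies in that of $H_s$, and $\E\tr(H_s^+H_{s+1})\le n\rho_s$,
where $H_s^+$ is the pseudoinverse. Markov's inequality handles (b).

For (c), let $B=nI+H_{s+1}$ and $B_g=nI+G(P_{s+1}\setminus\{g\})$. Then
$B_g\preceq B\preceq2B_g$, and $B_g$ is independent of the event $g\in P_{s+1}$. So
\[
 \rho_s\E\tr(B^{-1}H_s)\le\rho_s\sum_{g\in P_s}\E V_g^\top B_g^{-1}V_g
 =\E\sum_{g\in P_{s+1}}V_g^\top B_g^{-1}V_g\le2\E\tr(B^{-1}H_{s+1})\le2n,
\]
and Markov's inequality applies again.

From (a) we obtain
\begin{equation}\label{eq:split}
 \|F_sH_sF_s-\Pi_s\|\le1/Q,\qquad (I-\Pi_s)H_s(I-\Pi_s)\preceq2Q^2I.
\end{equation}
Thus $\sum_{g\in P_s}|F_sV_g|^2\le2n$, while $|F_sV_g|^2\le n/\Lambda_s$. The matrix
$B_{s,j}$ has mean $F_sH_sF_s$. Its expected squared Frobenius distance from this mean
is at most $\pi_j^{-1}\sum_{g\in P_s}|F_sV_g|^4\le2n^2/(\pi_j\Lambda_s)$. Chebyshev's
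inequality, summed using \eqref{eq:geometric}, handles (d). Also
$\E\phi_{s,j}\le Q\sqrt{2n\pi_j}$ by \eqref{eq:split}. These means sum to at most
$4\sqrt nQ^{-4}$, which handles (e).

It remains to deduce $P_{S+1}=\varnothing$ from (a) and (b). Let $\nu_s$ be the rank of
$\Pi_s$. Ordering eigenvalues decreasingly, we have
$\lambda_i(\widehat H_{s+1})\le Q\rho_s\lambda_i(\widehat H_s)+2Q$. Hence
$\nu_{s+1}\le\nu_s$. If $\nu_{s+1}=\nu_s>0$, then $\Lambda_{s+1}>Q^2$ gives
\[
 \Lambda_{s+1}\le2Q\rho_s\Lambda_s=2\min\{\Lambda_s/Q,\,Q^6\}.
\]
Six consecutive applications would give $\Lambda_{s+6}\le64Q<Q^2$, which is impossible.
So $\nu_s$ takes each positive value at most six times. Therefore $\nu_S=0$ and
$\rho_S=0$.
\end{proof}

A schedule with these properties is \emph{good}. When $P_{S+1}=\varnothing$, we set
$U_s=\varnothing$ and $H_s=0$ for $s>S$. In a good schedule $H_{s+1}\preceq H_s/Q$, so
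$G(U_s)\succeq H_s/2$, and
\begin{equation}\label{eq:assist}
 \kappa G(U_{s+1})\succeq H_{s+1}/Q\succeq H_{s+2}.
\end{equation}

\subsection{Finishing a level}
Algorithm~\ref{alg:finish} rounds level $s$ once its workers are nearly integral in
expectation. The reserves reduce the resulting error until the next level can absorb
it.

\begin{algorithm}[H]
\caption{\textsc{Finish}$(s)$, for a vector $x$ with reserve coordinates in $[1/4,3/4]$}
\label{alg:finish}\small
\begin{algorithmic}[1]
\State Replace each $x_g$, $g\in U_{s,0}$, by an independent Bernoulli$(x_g)$ variable.
\State $\Delta_0\gets V\cdot(\text{change made to }x)$.
\For{$j=1,\dots,J_s$}
 \State Release $\widetilde\Delta_j=\Delta_{j-1}+z_j$, where $z_j$ has independent
 $\Lap(\sqrt{\pi_j\Lambda_s})$ coordinates.
 \State $c_j\gets F_s^2\widetilde\Delta_j/\pi_j$; if $|c_j|>1/N$, reset $c_j$ to zero.
 \State Replace each $x_g$, $g\in U_{s,j}$, by an independent
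 Bernoulli$(x_g-V_g\cdot c_j)$ variable.
 \State $\Delta_j\gets V\cdot(\text{total change made to $x$ since line 1 began})$.
\EndFor
\State \Return $\Delta=\Delta_{J_s}$, which is not released.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Finishing]\label{lem:finish}
The vectors $\widetilde\Delta_j$ and the Bernoulli outcomes of
\textnormal{\textsc{Finish}}$(s)$ are jointly $(\eps/4)$-DP, and depend only on columns
in $U_s$. If the schedule is good and the starting vector satisfies
$\E[x_g(1-x_g)]\le Q^{-10}$ for all $g\in U_{s,0}$, then with probability at least
$1-N^{-3}$,
\[
 \Delta^\top\bigl(I+\kappa G(U_{s+1})\bigr)^{-1}\Delta\le2/Q.
\]
\end{lemma}
\begin{proof}
We drop the subscript $s$ where possible.

\emph{Privacy.} Given earlier outcomes, $\Delta_{j-1}$ has $\ell_1$ sensitivity at most
one. By \eqref{eq:geometric}, the releases cost $\sum_j(\pi_j\Lambda)^{-1/2}\le5/\sqrt Q$.
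An entry affects at most one Bernoulli parameter. That parameter lies in $[1/8,7/8]$
and changes by at most $1/N$, which costs $8/N$. The total is at most $\eps/4$.

\emph{Reduction to two bounds.} By \eqref{eq:assist} and (c),
\[
 I+\kappa G(U_{s+1})\succeq(nI+H_{s+1})/Q\succeq(I+\rho H)/(2Q^2).
\]
By (a) and $\rho\le Q^{-2}$, we have
$I+\rho H\succeq\frac12(I-\Pi)+\rho\widehat H\Pi$. The quantity to be bounded is thus
at most $2Q^2(2|(I-\Pi)\Delta|^2+|F\Delta|^2/\rho)$, where the second term is absent if
$\rho=0$. It suffices to prove
\begin{equation}\label{eq:twobounds}
 |F\Delta|^2\le\rho Q^{-3}/2,\qquad|(I-\Pi)\Delta|\le Q^{-2}.
\end{equation}

\emph{Large eigenvalues.} If $\rho=0$, then $F=0$. Otherwise, let $\mathcal E_j$ be the
event that none of $c_1,\dots,c_j$ is reset, and put
$\mu_j=\E[|F\Delta_j|^2\one_{\mathcal E_j}]$. We have
$\E\Delta_0\Delta_0^\top\preceq\pi_0H$, so $\mu_0\le2n\pi_0$ by \eqref{eq:split}. On
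$\mathcal E_j$, conditionally on everything before the coins of round $j$, the vector
$F\Delta_j$ has mean
\[
 F\Delta_{j-1}-B_jF\widetilde\Delta_j=(\Pi-B_j)F\Delta_{j-1}-B_jFz_j.
\]
Its total variance is at most $\frac14\pi_j\tr B_j\le\frac5{16}n\pi_j$. The noise $z_j$
is centered and independent of the past, and $\E|Fz_j|^2\le2n\pi_j$. Using (d) and
$\mathcal E_j\subseteq\mathcal E_{j-1}$, we get $\mu_j\le\mu_{j-1}/16+4n\pi_j$. By
induction,
\begin{equation}\label{eq:moments}
 \mu_j\le5n\pi_j,\qquad\E[|F\widetilde\Delta_j|^2\one_{\mathcal E_{j-1}}]\le12n\pi_j.
\end{equation}
Since $\|F\|^2=1/\Lambda$, the first reset occurs in round $j$ with probability at most
$12nN^2/(\pi_j\Lambda)$. By \eqref{eq:geometric}, $\mathcal E_J$ fails with probability
at most $CN^3/Q$. Also $\mu_J\le5n\rho Q^{-4}$. The first bound in \eqref{eq:twobounds}
therefore fails with probability at most $CN^3/Q$.

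\emph{Small eigenvalues.} On $\mathcal E_j$, under the same conditioning,
$(I-\Pi)(\Delta_j-\Delta_{j-1})$ has total variance at most $\phi_j^2/4$ and mean
$-(I-\Pi)G(U_{s,j})c_j$. By Cauchy--Schwarz and (d), the squared norm of this mean is at
most
\[
 \phi_j^2\,c_j^\top G(U_{s,j})c_j\le\tfrac54\phi_j^2|F\widetilde\Delta_j|^2/\pi_j.
\]
Now \eqref{eq:moments} gives
$\E[|(I-\Pi)(\Delta_j-\Delta_{j-1})|\one_{\mathcal E_j}]\le4\sqrt n\phi_j$. In addition,
$\E|(I-\Pi)\Delta_0|^2\le2nQ^{-8}$ by \eqref{eq:split}. Summing with (e) yields
$\E[|(I-\Pi)\Delta|\one_{\mathcal E_J}]\le5\sqrt nQ^{-3}$, where $\mathcal E_0$ is the
sure event. So the second bound also fails with probability at most $CN^3/Q$.
\end{proof}

\subsection{Rounding fractional vectors}\label{sec:round}
Time $t\in[T]$ belongs to \emph{phase} $s(t)=\lceil t/K\rceil$. Let $2^l$ be the largest
power of two dividing $t$, and put $t^\pm=t\pm2^l$. Call $t$ a \emph{child} of $p$ if
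$t^+=p$. We use three facts about binary expansions.
\begin{itemize}
\item A time $p$ has fewer than $4L$ children, and each child $t$ satisfies
$p^-\le t^-<t<p$.
\item Each time lies in at most $4L$ of the intervals $(t^-,t]$, $t\in[T]$.
\item The times $t'$ with $t'\le t<(t')^+$ are the positive terms of
$t,t^-,(t^-)^-,\dots$. There are at most $4L$ of them.
\end{itemize}

\begin{algorithm}[H]
\caption{\textsc{Round}: private rounding of $x^0\in[1/3,2/3]^m$}
\label{alg:round}\small
\begin{algorithmic}[1]
\State Construct the schedule. If $P_{S+1}\ne\varnothing$, return the zero vector.
\State $x\gets x^0$; $Y_0\gets0$; $w(0)\gets W\one$; $j_i\gets0$ and $t_i\gets0$ for
every row $i$.
\For{$t=1,\dots,T$, with $s=s(t)$}
 \State If $t=sK$, set $\Delta^t\gets\textsc{Finish}(s)$. Otherwise set $\Delta^t\gets0$.
 \State Give gain $\kappa$ to each $g\in U_{s+1}$. If $t$ is odd, give gain $x_g(1-x_g)$
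 to each $g\in U_{s,0}$. All other gains are zero.
 \State Draw $\zeta$ and $b_t$ with independent $\Lap(\gamma)$ and $\Lap(\tau)$
 coordinates, respectively.
 \State $\eta_t\gets b_t-\sum_{t'\text{ child of }t}b_{t'}$.
 \State Solve \eqref{eq:step} with widths $w(t^-)$ and $h=\eta_t+\Delta^t$, obtaining
 $(a_t,r_t)$.
 \State $x_g\gets x_g+d_g\clip(a_{t,g})$ whenever $d_g>0$; \ $Y_t\gets Y_{t-1}+r_t$.
 \State For each $i$ with $|Y_{t,i}-Y_{t_i,i}|>34w_i(t-1)$, set $j_i\gets j_i+1$ and
 $t_i\gets t$.
 \State $w'_i\gets\max\{2^{-j_i}W,\omega\}$. Set $w(t)\gets w'$ if
 $\sum_i(w'_i)^{-2}\le1$, and $w(t)\gets w(t-1)$ otherwise.
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

The times at which $j_i$ increases divide the run into the \emph{epochs} of row $i$.
Once the test on $w'$ fails, it fails forever. Hence $w_i$ never increases, and it
changes only at the end of an epoch of row $i$.

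A good moves by at most $\kappa K\le1/12$ before its own phase, so \textsc{Finish}
receives valid reserve coordinates. A worker's move takes $x_g$ into
$[x_g^2,2x_g-x_g^2]\subset(0,1)$. Level $s$ never moves after \textsc{Finish}$(s)$, so
the output is integral.

Let $x^t$ be the vector after time $t$. Summing
$r_t=V(x^t-x^{t-1})+\eta_t$ gives
\begin{equation}\label{eq:counter}
 Y_t=V(x^t-x^0)+\sum_{t'\le t<(t')^+}b_{t'},\qquad\text{so}\qquad
 b_t=Y_t-Y_{t^-}-V(x^t-x^{t^-}).
\end{equation}

\begin{lemma}[Privacy]\label{lem:privacy}
Algorithm~\ref{alg:round} is $\eps$-DP.
\end{lemma}
\begin{proof}
Consider the transcript consisting of the schedule, the releases and coins of
\textsc{Finish}, and all pairs $(a_t,r_t)$. It determines every $x^t$, $Y_t$, gain and
width, and the vector $u_t$ in \eqref{eq:step}. Together with $V$, it determines every
$b_t$ by \eqref{eq:counter}. By Lemma~\ref{lem:step}, the density of $(a_t,r_t)$ given
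the earlier transcript is
\[
 \varphi_\gamma\bigl((a_{t,g}+V_g\cdot u_t)_{g:d_g>0}\bigr)\;
 \varphi_\tau\bigl(Y_t-Y_{t^-}-V(x^t-x^{t^-})\bigr)\;\mathcal J_V(a_t,r_t),
\]
where $\varphi_\lambda$ is a product of $\Lap(\lambda)$ densities.

Fix any transcript and change $V_{ig}$. Good $g$ moves or has positive gain at no more
than $2K$ times. Since $|u_{t,i}|\le1/\omega$, the logarithms of the first and third
factors change by a total of at most $2K(1/(\gamma\omega)+1/\omega)\le\eps/4$. For the
second factor, the total is at most
\[
 \frac1\tau\sum_t|x^t_g-x^{t^-}_g|\le\frac{4L\cdot2K}\tau\le\frac\eps4.
\]
The schedule costs $\eps/4$, and so does the single call of \textsc{Finish} that
involves $g$.
\end{proof}

For the accuracy analysis, fix a good schedule. Let $\cF_t$ contain all randomness up
to the end of time $t$.

\begin{lemma}[Progress]\label{lem:progress}
Let $t$ be odd and let $g\in U_{s(t),0}$. If $d$ and $d'$ are the values of $x_g(1-x_g)$
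before and after time $t$, then $\E[d'\mid\cF_{t-1}]\le d-\gamma^2d^2/32$. Moreover,
when \textnormal{\textsc{Finish}}$(s)$ begins, $\E[x_g(1-x_g)]\le Q^{-10}$ for every
$g\in U_{s,0}$.
\end{lemma}
\begin{proof}
Condition on $\cF_{t-1}$. At odd times $h=b_t$, so $\theta=\clip(a_{t,g})$ is symmetric
by Lemma~\ref{lem:step}. By part (ii) of that lemma, $a_{t,g}$ has density at most
$1/\gamma$. Hence $\Prob[|\theta|\ge\gamma/4]\ge1/2$ and $\E\theta^2\ge\gamma^2/32$.

We have $d'=d\,A(\theta)$ with $A(\theta)=(1+(1-x_g)\theta)(1-x_g\theta)$, and
\[
 A(\theta)+A(-\theta)=2-2d\theta^2,\qquad A(\theta)A(-\theta)\le1-\theta^2/4.
\]
The identity proves the first claim. The two relations together give
$\frac12(\sqrt{A(\theta)}+\sqrt{A(-\theta)})\le1-\theta^2/32$. So
$\E[\sqrt{d'}\mid\cF_{t-1}]\le(1-\gamma^2/1024)\sqrt d$. After the $K/2$ odd times of a
phase, $\E d\le\E\sqrt d\le e^{-K\gamma^2/2048}\le Q^{-10}$.
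\end{proof}

Let $M_t$ be the matrix $M$ of the step at time $t$, and put
$R_t=\diag(w_i(t^-)^2)M_t^{-1}$. Both are \emph{$\cF_{t^-}$-measurable}: at odd times
$t^-=t-1$, and at even times the gains are fixed by the schedule. By \eqref{eq:assist},
\begin{equation}\label{eq:sandwich}
 H_{s(t)+2}\preceq M_t-\diag(w_i(t^-)^2)\preceq H_{s(t)}.
\end{equation}
Define a martingale $Z$ by $Z_0=0$, $Z_t=Z_{t-1}$ for even $t$, and
\[
 Z_t=Z_{t-1}+R_t\sum_{g\in U_{s(t),0}}d_g\clip(\zeta_g)V_g\qquad\text{for odd }t,
\]
where $d$ and $\zeta$ are those of time $t$. We show that $Y$ stays close to $Z$, and
then bound the variance of $Z$ in one epoch.

\begin{lemma}[The noise does not accumulate]\label{lem:noise}
With probability at least $1-2/N$, we have $|Y_{t,i}-Z_{t,i}|\le\omega$ and
$|r_{t,i}|\le w_i(t^-)$ for all $t$ and $i$.
\end{lemma}
\begin{proof}
The summands of $\eta_t$ and the vector $\zeta$ of time $t$ are drawn after time $t^-$.
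We may thus apply Lemma~\ref{lem:linear} conditionally on $\cF_{t^-}$.
Lemmas~\ref{lem:finish} and~\ref{lem:progress} supply its hypothesis on $\Delta^t$.
Except with probability $(T+S)N^{-3}$, at all times we have $|r_{t,i}|\le w_i(t^-)$ and
\[
 \Bigl\|r_t-(Z_t-Z_{t-1})-R_t\eta_t-R_t\sum_{g\in U_{s(t)+1}}\kappa\clip(\zeta_g)V_g\Bigr\|_\infty
 \le WN^{-4}.
\]
In row $i$ of the last sum, the squared coefficients of the variables $\clip(\zeta_g)$
total at most $\kappa w_i(t^-)^4(M_t^{-1})_{ii}\le\kappa W^2$. By
Lemma~\ref{lem:laplace}, that row is at most $\sqrt\kappa W\le WN^{-4}$ in absolute
value, except with probability $N^{-20}$. Over all times, these two errors total at
most $2TWN^{-4}\le\omega/2$.

It remains to bound, for fixed $t_0$, row $i$ of
\begin{equation}\label{eq:tree}
 \sum_{t\le t_0}R_t\eta_t=\sum_{t:\,t^+\le t_0}(R_t-R_{t^+})b_t+\sum_{t\le t_0<t^+}R_tb_t.
\end{equation}
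Since $(t^+)^-\le t^-<t$, the coefficient of $b_t$ is determined before $b_t$ is drawn.
We now bound the sum of the squared coefficients along every execution. Each row of
$R_t$ has norm at most $W^2/\omega^2=L^2$, so the second sum contributes at most $4L^5$.

For the first sum, put $\Gamma(t)=\diag(w_i(t)^2)+H_{s(t+1)}$ for $t\ge0$, with
$w(t)=w(T)$ for $t>T$. These matrices decrease with $t$ and dominate $\omega^2I$. For
$p\in[T]$, define
\[
 \delta_p=\bigl(\Gamma(p+2K)^{-1}-\Gamma(p^-)^{-1}\bigr)_{ii},\qquad
 \alpha_p=w_i(p^-)^2-w_i(p)^2 .
\]
These are increments of monotone sequences over $(p^-,p+2K]$ and $(p^-,p]$. Counting
how often each time is covered gives
\[
 \sum_p\delta_p\le(2K+4L)/\omega^2,\qquad\sum_p\alpha_p\le4LW^2.
\]
If $t=p$ or $t$ is a child of $p$, then \eqref{eq:sandwich} gives
$\Gamma(p+2K)\preceq M_t\preceq\Gamma(p^-)$. The matrix $B=M_t^{-1}-\Gamma(p^-)^{-1}$
then satisfies $0\preceq B\preceq\omega^{-2}I$ and $B_{ii}\le\delta_p$. Hence
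$|Be_i|^2\le\delta_p/\omega^2$. For a child $t$ of $p$, it follows that
\[
 |e_i^\top(R_t-R_p)|\le\alpha_p|M_t^{-1}e_i|+W^2|(M_t^{-1}-M_p^{-1})e_i|
 \le\frac{\alpha_p}{\omega^2}+\frac{2W^2\sqrt{\delta_p}}\omega.
\]
Square this, use $\alpha_p\le W^2$, and sum over $p$ and its children. The total is at
most $CKL^5$.

Lemma~\ref{lem:laplace} now bounds row $i$ of \eqref{eq:tree} by
$CL\tau\sqrt{KL^5}=C\sqrt{C_2}\,C_3L^9/\eps\le\omega/2$, except with probability
$N^{-20}$. A union bound over rows and times completes the proof.
\end{proof}

\begin{lemma}[Variance in an epoch]\label{lem:epoch}
Let $t_0$ be the start of a given epoch of row $i$, and let $t_1$ be its end, or $T$ if
it does not end. Then
$\E[(Z_{t_1,i}-Z_{t_0,i})^2\mid\cF_{t_0}]\le128\,w_i(t_0)^2$.
\end{lemma}
\begin{proof}
Both $t_0$ and $t_1$ are bounded stopping times. Every odd time $t\in(t_0,t_1]$ uses the
width $w_i=w_i(t_0)$ for row $i$. For such a $t$, let $M'_t$ be $M_t$ with each worker's
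gain replaced by its new value of $x_g(1-x_g)$. Put
$B=\sum_{g\in U_{s(t),0}}d_g^2V_gV_g^\top$. Lemma~\ref{lem:progress} gives
$\E[M_t-M'_t\mid\cF_{t-1}]\succeq\gamma^2B/32$. For positive definite $M$ and $M'$,
\[
 M'^{-1}-M^{-1}-M^{-1}(M-M')M^{-1}=(M'^{-1}-M^{-1})M'(M'^{-1}-M^{-1})\succeq0.
\]
Since $\E\clip(\zeta_g)^2\le2\gamma^2$, we obtain
\[
 \E[(Z_{t,i}-Z_{t-1,i})^2\mid\cF_{t-1}]\le2\gamma^2w_i^4(M_t^{-1}BM_t^{-1})_{ii}
 \le64w_i^4\,\E\bigl[(M_t'^{-1}-M_t^{-1})_{ii}\mid\cF_{t-1}\bigr].
\]

Divide the odd times of the epoch into two classes according to the parity of their
phase. If $t<t'$ are consecutive in one class, then $M_{t'}\preceq M'_t$. Indeed, widths
never increase. If $s(t')=s(t)$, the two matrices have the same gains. Otherwise
$s(t')=s(t)+2$, and we use \eqref{eq:sandwich} together with
$H_{s(t)+2}\preceq\kappa G(U_{s(t)+1})$.

Consequently, along every execution, the sum of $(M_t'^{-1}-M_t^{-1})_{ii}$ over one
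class is at most the last value of $(M_t'^{-1})_{ii}$, which is at most $w_i^{-2}$.
Summing the conditional variances over both classes gives $128w_i^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Privacy is Lemma~\ref{lem:privacy}. For accuracy, fix a good schedule. Call an epoch of
row $i$ \emph{large} if $Z_{\cdot,i}$ changes by more than $32w_i$ between its
endpoints. By Lemma~\ref{lem:epoch}, this has probability at most $1/8$ given the past.
Let $j_i^*$ count the consecutive large epochs at the start of row $i$. Then
$\Prob[j_i^*\ge j]\le8^{-j}$, so $\E4^{j_i^*}\le2$. Except with probability
$2n/W^2+n8^{-L}\le1/4$,
\[
 \sum_i4^{j_i^*}\le W^2\qquad\text{and}\qquad\max_ij_i^*<L.
\]
Assume this and the conclusion of Lemma~\ref{lem:noise}. Every completed epoch is
large, because $34w_i-2\omega\ge32w_i$. So $j_i\le j_i^*$ throughout, and every proposed
vector of widths is accepted.

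At time $t$, the coordinate $Y_{\cdot,i}$ moves by at most $2w_i(t-1)$. For odd $t$, this
is the bound on $r_{t,i}$. For even $t$, it holds because $Z$ does not move. Each epoch
therefore changes $Y_{\cdot,i}$ by at most $36$ times its width, and
\[
 |Y_{T,i}|\le36\sum_{j=0}^{L-1}(2^{-j}W+\omega)\le108W.
\]
By \eqref{eq:counter} and Lemma~\ref{lem:laplace},
$\|Y_T-V(x^T-x^0)\|_\infty\le W$ except with probability $1/N$. Including the schedule,
the total failure probability is at most $1/4+4/N\le1/2$.
\end{proof}

\subsection{From two colors to multicolor discrepancy}\label{sec:multi}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Reducing the failure probability.} Run Algorithm~\ref{alg:round} with privacy
parameter $\eps/4$, and let $E_0$ be its error bound. Accept its output $y$ with
probability
\[
 \exp\bigl(-\tfrac\eps4(\|V(y-x^0)\|_\infty-E_0)_+\bigr),
\]
and repeat independently until acceptance. The probability that one trial produces and
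accepts a given $y$ changes by a factor of at most $e^{\eps/2}$ between adjacent inputs.
The accepted vector is sampled in proportion to these probabilities, so it is
$\eps$-DP. Each trial is accepted with probability at least $1/2$. The error thus
exceeds $E_0+z$ with probability at most $2e^{-\eps z/4}$. With probability $1-\beta$,
it is at most
\[
 E(\eps,\beta)=C\Bigl(\sqrt n+\frac1\eps\Bigl(\log^{10}\frac{2n}\eps+\log\frac1\beta\Bigr)\Bigr).
\]

\emph{Recursive splitting.} We use the recursion of \citet{DS03} with the budgets of
\citet{Dup26}. Suppose a set of goods is to form $l\ge2$ bundles. Round the constant
vector $\lfloor l/2\rfloor/l\in[1/3,1/2]$ on this set, with privacy
$\eps_l=\eps/(4\sqrt l)$ and failure probability $\beta/k$. Recursively split the goods
rounded to one into $\lfloor l/2\rfloor$ bundles, and the others into $\lceil l/2\rceil$
bundles.

Along a path from the root, $l$ shrinks by a factor of at least $3/2$ at each split, so
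$\sum l^{-1/2}<4$. Given the outcomes of all splits, an entry is used only on one path.
The allocation is therefore $\eps$-DP.

With probability at least $1-\beta$, all $k-1$ splits succeed. A successful split
changes a row's value per intended bundle by at most $3E(\eps_l,\beta/k)/l$. Each final
bundle thus differs from $v_i([m])/k$ by at most
\[
 \sum_{\text{path}}\frac{3E(\eps_l,\beta/k)}l
 \le C\,E(\eps,\beta/k)\sum_{\text{path}}\frac{\log^{10}(2l)}{\sqrt l}\le C\,E(\eps,\beta/k).
\]
The discrepancy is at most twice this amount. Appendix~\ref{app:time} bounds the running
time.
\end{proof}

\section{Consensus fairness}\label{sec:fair}
\begin{theorem}[Private consensus fairness]\label{thm:fair}
For nonnegative additive utilities, there is an $\eps$-DP algorithm that returns a
consensus EF$c$ allocation with probability at least $1-\beta$, where
$c\le\lceil m/k\rceil$ and
\[
 c=O\!\left(\sqrt n+\frac1\eps\Bigl(\log^{10}\frac{2n}\eps+\log\frac k\beta+\log\log m\Bigr)\right).
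\]
Its expected running time is polynomial in $n$, $m$ and $\log(2/\eps)$.
\end{theorem}

We encode each agent by three rows in $[0,1]^m$ and apply Theorem~\ref{thm:main}. Let
$E$ be the ceiling of that theorem's bound for $3n$ rows, privacy $\eps/34$ and failure
probability $\beta/2$. Set
\[
 p=\lceil\log_2m\rceil,\qquad
 D=\Bigl\lceil\frac4\eps\log\frac{2np(p+2)}\beta\Bigr\rceil,\qquad
 q=k(3E+6D+2).
\]
If $\lceil m/k\rceil\le3q/k+E$, a fixed partition into bundles of size at most
$\lceil m/k\rceil$ proves the theorem. We assume otherwise, so $m>3q$.

\subsection{Three stable rows per agent}
Fix an agent with utility $v$. Rank the goods by decreasing value, breaking ties by
label. The first $3q$ goods form her \emph{head}, and the others form her \emph{tail}.
Her first two rows are the indicators of the first $q$ goods and of the head.

The third row depends on an \emph{option}
\[
 (\theta,\sigma)\in\{0,\dots,p-1\}\times\{0,1,2,4,\dots,2^p\}.
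\]
Partition the positive reals into \emph{bands} $(2^{\ell-p},2^\ell]$, indexed by the
integers $\ell\equiv\theta\pmod p$. Call the first $\sigma$ tail goods \emph{anchors}.
If a band contains the values of $a$ anchors, \emph{keep} the first $2a$ tail goods with
values in that band. In both rules, take all available goods if there are too few. The
third row $b$ has $b_g=v(g)/2^\ell$ for a kept good in band $\ell$, and $b_g=0$
otherwise.

\begin{lemma}[Stability of the rows]\label{lem:stable}
For a fixed option, changing one utility changes at most $17$ entries of the three rows.
\end{lemma}
\begin{proof}
Let $g$ be the changed good. The other goods keep their relative order, and at most one
of them crosses each of the rank boundaries $q$, $3q$ and $3q+\sigma$. Each indicator
row therefore changes in at most two entries.

Let $g'$ be the other good crossing rank $3q$, if there is one. The ordered lists of
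tail goods in the bands change by at most three operations: deleting $g$, inserting
$g$, and inserting or deleting $g'$. With anchor counts held fixed, each operation
changes the kept status of at most one further good. The anchor counts change by at
most four in total, and each unit of change affects at most two goods. So $b$ changes in
at most $2+3+8=13$ entries.
\end{proof}

\subsection{Choosing an option privately}
For $\ell\in\mathbb Z$, let $n_\ell=|\{g:v(g)>2^\ell\}|$ and $z_\ell=(n_{\ell-p}-3q)_+$.
Define
\[
 \operatorname{score}(\theta,\sigma)=\min_{\ell\equiv\theta\ (\mathrm{mod}\ p)}
 \max\{0,\ n_\ell-2q,\ 2q-n_{\ell-1},\ \sigma-z_\ell,\ z_\ell-2\sigma\}.
\]
Changing one utility changes each score by at most one.

\begin{lemma}[Options of small score]\label{lem:score}
If the agent values at least $2q$ goods positively, some option has score zero. For any
option of score at most $D$, there is an integer $\ell$ such that each of the first $q$
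goods has value above $2^{\ell-1}$ and
\[
 \sum_{g\text{ in the tail}}|b_g-v(g)/2^\ell|\le3D+1.
\]
\end{lemma}
\begin{proof}
For the first claim, choose $\ell$ so that the good of rank $2q$ has value in
$(2^{\ell-1},2^\ell]$. Take $\theta\equiv\ell\pmod p$, and choose $\sigma$ with
$\sigma\le z_\ell\le2\sigma$.

For the second, let $\ell$ attain the score. Since $D\le q$, we have $n_{\ell-1}\ge q$
and $n_\ell\le3q$. The first inequality gives the claim about the first $q$ goods. The
second shows that all tail values are at most $2^\ell$. So each term in the sum is at
most one, and the tail goods in band $\ell$ are exactly the first $z_\ell$ tail goods.

At most $(z_\ell-2\sigma)_+\le D$ of these goods are not kept. At most
$(\sigma-z_\ell)_+\le D$ anchors lie outside the band, so at most $2D$ goods are kept
outside it. These exceptions contribute at most $3D$. Kept goods in the band contribute
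zero, and each remaining tail good contributes at most $2^{-p}\le1/m$.
\end{proof}

\subsection{The allocation algorithm}
Independently for each agent, draw an option with probability proportional to
$\exp(-\eps\operatorname{score}/4)$. Form the $3n$ rows, and apply
Theorem~\ref{thm:main} with privacy $\eps/34$ and failure probability $\beta/2$.

\begin{proof}[Proof of Theorem~\ref{thm:fair}]
\emph{Privacy.} An entry affects only one agent's choice, which is $(\eps/2)$-DP. Given
the options, Lemma~\ref{lem:stable} shows that the allocation costs
$17\eps/34=\eps/2$.

\emph{Fairness.} An agent with at least $2q$ positive values draws a score above $D$
with probability at most $p(p+2)e^{-\eps D/4}\le\beta/(2n)$. Thus, with probability at
least $1-\beta$, all such agents have score at most $D$ and all rows have discrepancy at
most $E$. Assume this event.

Fix an agent and two bundles $A_j,A_{j'}$. Delete her head goods from $A_{j'}$; there
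are at most $3q/k+E$ of them. If she has fewer than $2q$ positive values, nothing of
value remains. Otherwise, take $\ell$ from Lemma~\ref{lem:score}. By the third row, the
tail value of $A_{j'}$ exceeds that of $A_j$ by at most $2^\ell(E+3D+1)$. By the first
row, $A_j$ contains at least $q/k-E=2(E+3D+1)$ head goods of value above $2^{\ell-1}$.
These cover the difference. The allocation is therefore consensus EF$c$ with
$c=3q/k+E=O(E+D)$, which is the stated bound.
\end{proof}

\section{Lower bound}\label{sec:lower}
\begin{theorem}[Private discrepancy lower bound]\label{thm:lower}
Let $n\ge1$, $k\ge2$, $0<\eps\le1$, $0<\beta\le1/50$ and
$m\ge2k\eps^{-2}\log^2(nk/\beta)$. Suppose that an $\eps$-DP algorithm achieves
discrepancy at most $c$, or consensus EF$c$, with probability at least $1-\beta$ on
every binary matrix. Then $c\ge\log(nk/\beta)/(9\eps)$.
\end{theorem}
\begin{proof}
For binary utilities, consensus EF$c$ implies discrepancy at most $c$. We may assume
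that $c$ is an integer, and a matrix with one nonzero entry shows that $c\ge1$. Suppose
that the conclusion fails, and put $t=2c+1$. Then $\eps t<\frac13\log(nk/\beta)$ and
$m\ge14kt^2$.

Write $P_V(A)$ for the probability of output $A$ on input $V$. Fix $A$, and call $V$
\emph{balanced} if $\Disc_k(V,A)\le c$. Consider a balanced $V$, a row $i$ with at least
$m/2$ ones, and any bundle $A_j$. Then $|A_j|\ge m/(2k)-c\ge6t^2$. Choose a most
frequent symbol of row $i$ on $A_j$, and let $z\ge|A_j|/2\ge3t^2$ be its frequency.
Distribute the weight $P_V(A)$ equally among the $\binom zt$ matrices obtained by
flipping $t$ of these occurrences. Do this for all such triples $(V,i,j)$.

In a recipient $V'$, row $i$ is the unique row with discrepancy above $c$. Moreover,
$A_j$ is its unique largest or unique smallest bundle, according to the direction of
the flips. So $V'$ allows at most two choices of $i$, $j$ and direction. Each choice
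determines $z$, and the number of corresponding senders is at most
\[
 \binom{|A_j|-z+t}t\le\binom{z+t}t\le\binom zt\Bigl(1+\frac t{z-t+1}\Bigr)^t\le2\binom zt.
\]
Every sender has $P_V(A)\le e^{\eps t}P_{V'}(A)$. Hence $V'$ receives at most
$4e^{\eps t}P_{V'}(A)$.

Sum over $A$ and divide by $2^{nm}$. A uniformly random row has at least $m/2$ ones with
probability at least $1/2$, so the weight sent is at least $nk(1/2-\beta)\ge nk/4$. All
recipients are unbalanced, so the weight received is at most $4e^{\eps t}\beta$. Since
$nk/\beta\ge100$, we get $\eps t\ge\log(nk/(16\beta))>\frac13\log(nk/\beta)$, a
contradiction.
\end{proof}

\begin{corollary}[Optimal order]\label{cor:optimal}
Fix $\delta>0$. Let $\delta n^{\delta-1/2}\le\eps\le1$, $k\ge2$, $0<\beta\le1/50$ and
$m\ge\max\{nk,\,2k\eps^{-2}\log^2(nk/\beta)\}$. The optimal worst-case discrepancy of an
$\eps$-DP algorithm with success probability $1-\beta$ is
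\[
 \Theta_\delta\!\left(\sqrt n+\frac1\eps\log\frac k\beta\right).
\]
The optimal consensus deletion bound has the same order whenever
$\log\log m=O(\eps\sqrt n+\log(k/\beta))$.
\end{corollary}
\begin{proof}
In this range $\eps^{-1}\log^{10}(2n/\eps)=O_\delta(\sqrt n)$, so
Theorems~\ref{thm:main} and~\ref{thm:fair} give the upper bounds. For every $k\ge2$,
\citet[Theorem~3.2 and Corollary~3.3]{MM26} construct a binary matrix with at most $n$
rows and $nk$ columns on which every allocation has discrepancy $\Omega(\sqrt{n-1})$.
Pad it with zeros and combine this bound with Theorem~\ref{thm:lower}.
\end{proof}

\appendix
\section{Sampling and running time}\label{app:time}
We use the model of \citet{Dup26}. Arithmetic on reals, comparisons, floors, square
roots, logarithms, exponentials, and uniform and Laplace samples each take unit time.
Three computations need explanation.

\paragraph{Solving a step exactly.}
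The function \eqref{eq:objective} is $\omega^2$-strongly convex, and its gradient is
$(W^2+nm)$-Lipschitz. The box lies in the unit ball. Projected gradient descent therefore
finds the minimizer within distance $2^{-l}$ in $O((L^2+nm)l)$ iterations. For
$l=1,2,\dots$, use this approximation to guess, for each clipped coordinate in
\eqref{eq:step}, which of the three linear pieces applies. Solve the resulting
nonsingular linear system, and stop if its solution satisfies \eqref{eq:step}.

The approximation gives each coordinate of $(a,r)$ within $m\sqrt n\,2^{-l}$. The guess
is thus correct unless some coordinate is this close to a breakpoint. By
Lemma~\ref{lem:step}(ii), given the past, each $a_g$ has density at most $1/\gamma$ and
each $r_i$ has density at most $(1+m)/(2\tau)$. Attempt $l$ therefore fails with
probability at most $\operatorname{poly}(n,m,L)2^{-l}$. The exact solution is found in
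polynomial expected time.

\paragraph{The schedule.}
Exact eigenvalues of the noisy matrix are not needed. Apply Jacobi rotations, each
eliminating an off-diagonal entry of largest magnitude. Every rotation multiplies the
squared off-diagonal Frobenius norm by at most $1-2/n^2$. Once this norm is at most one,
discard the off-diagonal entries, rotate back, and use the result as $\widehat H_s$. Its
eigendecomposition is known exactly. This is postprocessing and changes the matrix by at
most one in norm, which the proof of Lemma~\ref{lem:schedule}(a) allows. The expected
number of rotations and the expectation of $J_s$ are polynomial in $n$, $\log m$ and $L$.

\paragraph{Scores.}
As a function of $\ell$, the maximum in the definition of the score is piecewise
constant. Its at most $3m$ breakpoints are obtained from the numbers
$\lceil\log_2v(g)\rceil$. It suffices to test one integer of each residue class in each
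piece.

\paragraph{Total running time.}
Algorithm~\ref{alg:round} makes $T=O(nL^3)$ steps. Each of the $k-1$ splits runs it at
most twice in expectation, with $L=O(\log(2nk/\eps))$. Both main algorithms thus take
expected time polynomial in $n$, $m$ and $\log(2/\eps)$.

\end{document}
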